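# A RELAXED ALTERNATING METHOD FOR THE SPLIT EQUALITY PROBLEM WITH A SEPARATE EVALUATION BOUND FOR EACH OPERATOR

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the split equality problem with $m$ blocks in real Hilbert spaces and with level-set constraints. As in viscosity approximation, a solution is selected by a block-separable monotone Lipschitz variational inequality. We assume that a solution lies in a known product of balls on which bounds for the data are known. We construct a deterministic method that finds an approximate solution, and we bound separately the number of evaluations of each constraint function, each linear operator and each monotone operator. Apart from one logarithmic factor, each bound depends only on the dimension of its own block and on its own relative accuracy. In particular, a block of dimension $d$ is evaluated $O(d\log(1/\varepsilon))$ times as the tolerance $\varepsilon$ tends to zero, even if the other blocks are infinite-dimensional. For the constraint functions this order is optimal among deterministic methods. Only evaluations are counted; the method also solves auxiliary convex programs exactly.

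**Keywords.** Cutting plane method; Oracle complexity; Relaxed alternating CQ algorithm; Split equality problem; Viscosity approximation.

## 1. Introduction

The split equality problem (SEP) is due to Moudafi [11]. Let $H_0,H_1,H_2$ be real Hilbert spaces, let $C\subset H_1$ and $Q\subset H_2$ be closed and convex, and let $A:H_1\to H_0$ and $B:H_2\to H_0$ be bounded and linear. The problem asks for
$$x\in C,\quad y\in Q,\qquad Ax=By.\tag{1.1}$$

The alternating CQ algorithm of [11] needs the projections onto $C$ and $Q$. For level sets $C=\{c\le0\}$ and $Q=\{q\le0\}$ of convex functions, Moudafi [10] avoided them by the relaxed scheme
$$\begin{cases}x_{n+1}=P_{C_n}(x_n-\gamma A^*(Ax_n-By_n)),\\ y_{n+1}=P_{Q_n}(y_n+\gamma B^*(Ax_{n+1}-By_n)),\end{cases}$$
where
$$C_n=\{x: c(x_n)+\langle\zeta_n,x-x_n\rangle\le0\},\qquad \zeta_n\in\partial c(x_n),\tag{1.2}$$
and $Q_n$ is defined in the same way. This scheme converges weakly, and Gao and Liu [5] gave a strongly convergent variant. Zhang, Zhang and Wang [18] combined that variant with the viscosity method [9]. For contractions $f_1,f_2$ with constants below $1/\sqrt2$, they proved strong convergence to the solution $z^*$ of (1.1) that satisfies
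$$\langle F(z^*),z-z^*\rangle\ge0\quad\text{for every solution }z,\qquad F=(I-f_1,I-f_2).\tag{1.3}$$

These methods are implementable because they use the data only through evaluations of $c,q$, their subgradients, $A,B$, their adjoints, and $f_1,f_2$. Their convergence theorems do not say how many evaluations are needed. Moreover, every sweep evaluates all the data. An expensive constraint in a few variables is therefore evaluated as often as the hardest part of the problem requires. This leads to the following question.

*Does the coupling force us to evaluate any one of the data more often than we would have to if it stood alone?*

We show that, up to a logarithm, it does not. We treat any number of blocks:
$$c_i(x_i)\le0\quad(i=1,\dots,m),\qquad \sum_{i=1}^mA_ix_i=b,\tag{1.4}$$
together with (1.3) for $F=(F_1,\dots,F_m)$, where each $F_i$ is monotone and Lipschitz. Let $d_i=\dim H_i\le\infty$. Suppose that a solution lies in a known product of balls, on which the data have known sizes $G_{c_i},G_{A_i},G_{F_i}\le G$, as defined in Section 3. Theorem 3.2 produces an $\varepsilon$-solution, in the sense of (3.1), with the following numbers of evaluations.

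| Datum | Evaluations, up to an absolute constant |
|---|---|
| $c_i$ and a subgradient | $\min\{d_i,\ (G_{c_i}/\varepsilon)^2\}\,\log(2mG/\varepsilon)$ |
| $A_i$ and $A_i^*$ | $\min\{d_i,\ G_{A_i}/\varepsilon\}\,\log(2mG/\varepsilon)$ |
| $F_i$ | $\min\{d_i,\ G_{F_i}/\varepsilon\}\,\log(2mG/\varepsilon)$ |

All $3m$ bounds hold in the same run. The other blocks, and their number, enter only through the logarithm. No constraint qualification is needed. Corollary 3.3 applies the theorem to the viscosity solution, and Proposition 3.4 and Remark 3.5 give lower bounds.

We now compare this with earlier complexity results. A cutting plane method in the product space takes on the order of $(\sum_i d_i)\log(1/\varepsilon)$ steps [14, 15], and each step may evaluate every block. Nesting a gradient method inside a cutting plane method protects one small block, but multiplies the cost of the other [6]. Gradient sliding [8] gives separate dimension-free counts for the two terms of a composite objective. Variational inequalities with functional constraints are studied in [16, 17], and [16] separates operator evaluations from evaluations of smooth constraints.

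The closest result known to us is that of Dong, Jiang, Lee, Padmanabhan and Ye [2]. For finite-dimensional convex minimization with linearly coupled blocks, they bound the *total* number of oracle calls by $\sum_i d_i$ times logarithmic factors. Under an interior assumption their output is exactly feasible, whereas ours is approximately feasible. A bound on the total still allows a small block to be called as often as the largest one, and it gives nothing if one block is infinite-dimensional. Theorem 3.2 bounds each count by itself, allows Hilbert spaces, and covers operators that have no potential.

Several ingredients are borrowed. The volume estimate in Lemma 2.3 comes from the method of inscribed ellipsoids [15]. We also use Fitzpatrick's linearization of monotone operators [4], accuracy certificates [12], an extragradient step [7] and multiplicative weights [1]. Inner and outer approximations of each set are kept, as in [2]. The new element is a single weighted potential in which the progress made by evaluating one datum pays for increasing the weight of that datum by a fixed factor.

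## 2. Preliminaries

All spaces are real Hilbert spaces, and products carry the Hilbert product norm. We write $\mathbb B$ for the closed unit ball of the space at hand and $P_K$ for the projection onto a closed convex set $K$. Recall that $\langle x-P_Kx,y-P_Kx\rangle\le0$ for all $y\in K$.

**Definition 2.1.** Let $\mu\ge0$. A mapping $F$ is *$\mu$-monotone* on a set if $\langle F(x)-F(y),x-y\rangle\ge\mu\|x-y\|^2$ for all $x,y$ in that set.

If $f$ is a contraction with constant $\beta$, then $I-f$ is $(1-\beta)$-monotone and $(1+\beta)$-Lipschitz.

**Lemma 2.2.** [3, Chapter VI, Proposition 2.1] *Let $X,Y$ be nonempty bounded closed convex subsets of Hilbert spaces. A continuous function on $X\times Y$ that is convex in the first variable and concave in the second has a saddle point.*

An *ellipsoid* in $\mathbb R^n$ with center $\xi$ is a set $\mathcal E=\xi+M\mathbb B$, where $M$ is symmetric and positive semidefinite. Put $\psi(\mathcal E)=(\det M)^{1/(2n)}$. By Minkowski's determinant inequality, both $\psi^2$ and $\psi$ are concave functions of $M$.

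**Lemma 2.3.** *Let a closed convex set $K\subset\mathbb R^n$ contain ellipsoids $\mathcal E,\mathcal E'$ with centers $\xi,\xi'$, and suppose that $\xi\notin\mathcal E'$. Then $K$ contains an ellipsoid $\mathcal E''$ with center $(\xi+\xi')/2$ such that*
$$\psi(\mathcal E'')\ge e^{1/(70n)}\,\frac{\psi(\mathcal E)+\psi(\mathcal E')}2 .$$

*Proof.* Write $\psi,\psi',\psi''$ for the three values, and let $\gamma=(9/8)^{1/(2n)}$. We first find $\mathcal E''$ with
$$\psi''^2\ge\tfrac12(\psi^2+\psi'^2)\qquad\text{and}\qquad\psi''^2\ge\gamma\psi\psi'.\tag{2.1}$$
If $\psi\psi'=0$, it suffices to average the centers and the matrices. Otherwise, an affine change of variables gives $\mathcal E'=\mathbb B$ and $\mathcal E=\xi+M\mathbb B$, with $M$ positive definite and $\|\xi\|\ge1$. Consider
$$\mathcal E_1=\tfrac12\xi+\tfrac12(M+I)\mathbb B,\qquad \mathcal E_2=\tfrac12\xi+\big(M+\tfrac14\xi\xi^T\big)^{1/2}\mathbb B .$$
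The first lies in $K$ by convexity, and it satisfies the first inequality in (2.1).

If a half-space $\{\langle a,\cdot\rangle\le\tau\}$ contains $K$, then $\|a\|\le\tau$ and $\|Ma\|\le\tau-\langle a,\xi\rangle$. Hence $\tau-\frac12\langle a,\xi\rangle\ge0$ and
$$\langle Ma,a\rangle+\tfrac14\langle a,\xi\rangle^2\le\tau(\tau-\langle a,\xi\rangle)+\tfrac14\langle a,\xi\rangle^2=\big(\tau-\tfrac12\langle a,\xi\rangle\big)^2 .$$
So the half-space contains $\mathcal E_2$, and therefore $\mathcal E_2\subset K$.

Let $\lambda$ be the largest eigenvalue of $M$. If $\lambda\ge2$, then
$$\big(\det\tfrac12(M+I)\big)^2\ge\frac{(1+\lambda)^2}{4\lambda}\det M\ge\tfrac98\det M .$$
If $\lambda\le2$, then
$$\det\big(M+\tfrac14\xi\xi^T\big)=\big(1+\tfrac14\langle M^{-1}\xi,\xi\rangle\big)\det M\ge\tfrac98\det M .$$
Thus whichever of $\mathcal E_1,\mathcal E_2$ has the larger volume satisfies (2.1).

By (2.1), $(\psi+\psi')^2\le2(1+1/\gamma)\psi''^2$. With $h=\log\gamma$, we have
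$$\tfrac12\log\frac{2\gamma}{1+\gamma}=\frac h4-\tfrac12\log\cosh\frac h2\ge\frac h4-\frac{h^2}{16}\ge\frac1{70n},$$
and the claim follows. $\square$

The next lemma takes the place of volume when the dimension is large or infinite. For Hilbert spaces $E,E'$, let
$$\mathcal W=\{\omega=(v,\pi,s)\in E\times E'\times\mathbb R:\ \|v\|^2\le2,\ \|\pi\|\le s,\ s>0\}.$$
For $\omega\in\mathcal W$, put
$$u(\omega)=\big((3-\|v\|^2)(3s-\|\pi\|^2/s)\big)^{1/2},\qquad\hat\omega=(v,\pi/s).$$
Let $\ell_\omega$ be the affine function tangent to $u$ at $\omega$.

**Lemma 2.4.** *The function $u$ is concave on $\mathcal W$, and $\ell_\omega\ge u$ there. If $0\le\sigma\le1$ and $\omega_0,\omega\in\mathcal W$ satisfy $\|\hat\omega-\hat\omega_0\|\ge\sigma$, then*
$$2\ell_\omega+\ell_{\omega_0}\ge e^{\sigma^2/77}(2u+\ell_\omega)\quad\text{on }\mathcal W .$$

*Proof.* Write $u=(u_1u_2)^{1/2}$, where $u_1=3-\|v\|^2\le3$ and $u_2=3s-\|\pi\|^2/s\le3s$. The tangents to $u_1$ and $u_2$ at $\omega$, evaluated at $\omega'$, equal
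$$l_1=u_1(\omega')+\|v'-v\|^2,\qquad l_2=u_2(\omega')+s'\|\pi'/s'-\pi/s\|^2 .$$
The chain rule and the arithmetic-geometric mean inequality give
$$\ell_\omega(\omega')=\frac{u(\omega)}2\Big(\frac{l_1}{u_1(\omega)}+\frac{l_2}{u_2(\omega)}\Big)\ge(l_1l_2)^{1/2}\ge\Big(1+\tfrac13\|\hat\omega'-\hat\omega\|^2\Big)^{1/2}u(\omega').\tag{2.2}$$
So $u$ is the infimum of its tangents, and is concave.

Fix $\omega'$, and put $a=\ell_\omega(\omega')/u(\omega')\ge1$ and $a_0=\ell_{\omega_0}(\omega')/u(\omega')\ge1$. The point $\hat\omega'$ is at distance at least $\sigma/2$ from $\hat\omega$ or from $\hat\omega_0$. By (2.2),
$$\tau:=a+a_0-2\ge(1+\sigma^2/12)^{1/2}-1\ge\sigma^2/25 .$$
Therefore
$$\frac{2a+a_0}{2+a}=1+\frac\tau{2+a}\ge1+\frac\tau{3+\tau}\ge1+\frac{\sigma^2}{76}\ge e^{\sigma^2/77}.\qquad\square$$

## 3. Main Results

Let $\Omega$ be the solution set of (1.4), and let $1\le d_i=\dim H_i\le\infty$. We are given $b$, radii $R_i>0$, and positive numbers $G_{c_i},G_{A_i},G_{F_i}$ such that the following hold.

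$(a_1)$ The set $\Omega_R=\{z\in\Omega:\|z_i\|\le R_i\text{ for all }i\}$ is nonempty.

$(a_2)$ Each $c_i:H_i\to\mathbb R$ is continuous and convex, and its subgradients on $R_i\mathbb B$ have norm at most $G_{c_i}/R_i$.

$(a_3)$ Each $A_i:H_i\to H_0$ is linear, with $\|A_i\|\le G_{A_i}/R_i$.

$(a_4)$ On $R_i\mathbb B$, the mapping $F_i$ is $\mu$-monotone, is bounded in norm by $G_{F_i}/R_i$, and is Lipschitz with constant $G_{F_i}/R_i^2$. The number $\mu\ge0$ need not be known.

We call the $3m$ data $c_i,A_i,F_i$ *oracles*, index them by $j$, and put $G=\max_jG_j$. An *evaluation* of $c_i$ returns its value and one subgradient at a point. An evaluation of $A_i$ applies $A_i$ or $A_i^*$ to a vector. An evaluation of $F_i$ returns its value at a point.

A point $x$ with $\|x_i\|\le R_i$ for all $i$ is an *$\varepsilon$-solution* if
$$\max_ic_i(x_i)\le\varepsilon,\qquad\Big\|\sum_iA_ix_i-b\Big\|\le m\varepsilon,\qquad\sup_{z\in\Omega_R}\big\{\langle F(z),x-z\rangle+\mu\|x-z\|^2\big\}\le m\varepsilon .\tag{3.1}$$
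Thus each block is allowed an error $\varepsilon$. The choice $F=0$ gives the SEP without a selection rule.

**Normalization.** Let $0<\varepsilon\le\min_jG_j$. Replace $c_i,A_i,b,F_i$ by
$$c_i(R_i\,\cdot)/\varepsilon,\qquad R_iA_i/\varepsilon,\qquad b/\varepsilon,\qquad R_iF_i(R_i\,\cdot)/\varepsilon .$$
Then $R_i=1$, $\varepsilon=1$, and $G_j$ is replaced by $G_j/\varepsilon\ge1$. The new $F_i$ is $\mu_i$-monotone, where $\mu_i=\mu R_i^2/\varepsilon$ does not exceed the new $G_{F_i}$. The quadratic term in (3.1) becomes $\sum_i\mu_i\|x_i-z_i\|^2$. The algorithm and its analysis use these units. Put
$$\eta_j=\frac1{10G_j},\qquad\delta_j=\frac1{48G_j},\qquad S=104\,mG^2,\qquad T_i=A_i/G_{A_i}.$$

Each oracle has its own space: $E_{c_i}=E_{F_i}=H_i$ and $E_{A_i}=H_i\times H_0$. Let $D$ be the set of all $v=(v_j)$ of the form
$$v_{c_i}=v_{F_i}=x_i,\quad v_{A_i}=(x_i,w_i),\qquad\|x_i\|\le1,\quad\|w_i\|\le1,\quad\sum_iG_{A_i}w_i=b.\tag{3.2}$$
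This set is bounded, closed and convex, and is known without any evaluation. Each $z\in\Omega_R$ has a *lift* in $D$, given by $x_i=z_i$ and $w_i=T_iz_i$.

**Records and visits.** For each oracle we keep a finite set $Y_j\subset E_j$, a finite-dimensional subspace $I_j\subset E_j$, and closed convex sets $O_j\subset O_j^+\subset E_j$. Initially
$$Y_{c_i}=Y_{F_i}=\emptyset,\qquad Y_{A_i}=\{0\},\qquad I_j=\{0\},\qquad O_j=O_j^+=E_j .$$
A *visit* to $j$ at $(v,p,s)\in E_j\times E_j\times(0,\infty)$ updates the record as follows.

- **$j=c_i$.** Evaluate $c_i(v)$ and $\zeta\in\partial c_i(v)$. Intersect $O_j$ with the half-space $\{x:c_i(v)+\langle\zeta,x-v\rangle\le0\}$, as in (1.2). Intersect $O_j^+$ with $\{x:c_i(v)+\langle\zeta,x-v\rangle\le\frac14\}$. If $c_i(v)\le\frac12$, add $v$ to $Y_j$.

- **$j=F_i$.** Evaluate $F_i$ at $v$ and at $y=P_{\mathbb B}\big(v+(p-F_i(v))/(2s)\big)$. Add $v$ and $y$ to $Y_j$.

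- **$j=A_i$.** Write $v=(x,w)$ and $p=(r,\lambda)$. We keep subspaces $X_i\subset H_i$ and $V_i\subset H_0$, both initially zero. Enlarge $X_i$ by $x$ and $r+T_i^*\lambda$, and enlarge $V_i$ by $\lambda$ and $w-T_ix$. Set
$$I_j=\{(x',T_ix'):x'\in X_i\},\qquad O_j=O_j^+=\{(x',w'):w'-T_ix'\perp V_i\}.$$
Four evaluations suffice to know $T_i$ on $X_i$ and $T_i^*$ on $V_i$, and hence to know these sets.

Put $g_j=F_i$ if $j=F_i$, and $g_j=0$ otherwise. Define
$$K_j=\big\{(v,p,t)\in O_j^+\times I_j^\perp\times\mathbb R:\ \langle p,y\rangle+\langle g_j(y),v-y\rangle\le t\ \text{ for all }y\in Y_j\big\}.$$
The sets $K_j$ are closed and convex, and visits can only shrink them. The set $Z=D\cap\prod_jO_j$ always contains the lifts of the points of $\Omega_R$.

**Certificates.** For probability vectors $\theta_j$ on the sets $Y_j$, put
$$\bar y_j=\sum_{y\in Y_j}\theta_j(y)\,y,\qquad\Gamma(\theta,z)=\sum_j\sum_{y\in Y_j}\theta_j(y)\langle g_j(y),y-z_j\rangle .$$
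A *certificate* is a pair $(\theta,v)$ with $v\in D$ such that
$$\operatorname{dist}(v_j-\bar y_j,I_j)\le\eta_j\ \text{ for all }j,\qquad\sup_{z\in Z}\Gamma(\theta,z)\le m/2 .\tag{3.3}$$

**Configurations.** Put $\sigma_j=\delta_j$ for $j=c_i$, and $\sigma_j=\sqrt{\delta_j}/3$ for $j=A_i$ and $j=F_i$. An oracle $j\in\{c_i,F_i\}$ is *small* if $210\,d_i<77/\sigma_j^2$, and in that case $\nu_j=210\,d_i$. All other oracles are *large*, and for them $\nu_j=77/\sigma_j^2$.

A *configuration* consists of points $\xi_j=(v_j,p_j,t_j)\in K_j$ and numbers $s_j$ such that
$$v\in D,\qquad\|(p_j,t_j,G_j)\|\le s_j\le S,\qquad\sum_j(t_j+\delta_js_j)\le\inf_{v'\in D}\langle p,v'\rangle .\tag{3.4}$$
For each small $j$, it also includes an ellipsoid $\mathcal E_j=\xi_j+M_j\mathbb B\subset K_j\cap2S\mathbb B$, in a space of dimension $2d_i+1$.

Write $\omega_j=(v_j,(p_j,t_j,G_j),s_j)$, which lies in a set $\mathcal W$ as in Lemma 2.4. The *score* of $j$ is
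$$\Phi_j=\frac{\psi(\mathcal E_j)}{\sqrt{2S}}\quad(j\text{ small}),\qquad\Phi_j=\frac{2u(\omega_j)+\ell_j(\omega_j)}{9\sqrt S}\quad(j\text{ large}),$$
where $\ell_j$ is an affine function maintained by the algorithm.

**Algorithm 3.1.** Set $W_j=1$ for all $j$, and $\ell_j\equiv3\sqrt S$ for large $j$. If $d_i\le G_{A_i}$, evaluate $A_i$ on an orthonormal basis; later visits to $A_i$ then need no evaluations. Repeat the following steps.

1. If a certificate $(\theta,v)$ exists, return the point $x$ given by $v$ in (3.2), and stop.
2. Choose a configuration that maximizes $\sum_jW_j\Phi_j$.
3. Choose $j$ such that
$$\langle p_j,v_j\rangle-t_j\ge\delta_js_j,\tag{3.5}$$
and visit $j$ at $(v_j,p_j,s_j)$.
4. If $j$ is large, replace $\ell_j$ by $\ell_{\omega_j}$. Multiply $W_j$ by $e^{1/\nu_j}$, unless $j$ is large and this was its first visit.

All choices may be made by any fixed rule.

**Theorem 3.2.** *Assume $(a_1)$–$(a_4)$, and let $0<\varepsilon\le\min_jG_j$. Then Algorithm 3.1 is well defined, stops, and returns an $\varepsilon$-solution. In the original units, with $L=\log(2mG/\varepsilon)$ and an absolute constant $C_0$, it evaluates*

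*(i) each $c_i$ at most $C_0\min\{d_i,(G_{c_i}/\varepsilon)^2\}\,L$ times;*

*(ii) each $A_i$ at most $C_0\min\{d_i,G_{A_i}/\varepsilon\}\,L$ times;*

*(iii) each $F_i$ at most $C_0\min\{d_i,G_{F_i}/\varepsilon\}\,L$ times.*

*Proof.* The argument has five steps, all in the normalized units.

**Step 1.** *A certificate yields an $\varepsilon$-solution.*

For $j=c_i$, convexity gives $c_i(\bar y_j)\le\frac12$. Hence $c_i(x_i)\le\frac12+G_j\eta_j\le1$.

For $j=A_i$, the point $(x_i,w_i)$ is within $\eta_j$ of the graph of $T_i$. Hence $\|T_ix_i-w_i\|\le\sqrt2\,\eta_j$, and (3.2) gives
$$\Big\|\sum_iA_ix_i-b\Big\|\le\sum_iG_{A_i}\|T_ix_i-w_i\|\le m .$$

For $j=F_i$ and $z\in\Omega_R$, put $h_i(y)=\langle F_i(z_i),y-z_i\rangle+\mu_i\|y-z_i\|^2$. This function is convex and $5G_j$-Lipschitz on $\mathbb B$. By $\mu_i$-monotonicity, $h_i(y)\le\langle F_i(y),y-z_i\rangle$ on $\mathbb B$. Thus
$$h_i(x_i)\le h_i(\bar y_j)+\tfrac12\le\sum_{y\in Y_j}\theta_j(y)\langle F_i(y),y-z_i\rangle+\tfrac12 .$$
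Summing over $i$ and applying (3.3) to the lift of $z$, we obtain $\sum_ih_i(x_i)\le m$.

**Step 2.** *If no certificate exists, then some configuration has $\Phi_j\ge1/S$ for all $j$.*

We first find $z\in Z$, $p_j\in I_j^\perp$, $t_j$ and $s_j$ that satisfy (3.4) with $v=z$, and also
$$\langle p_j,y\rangle+\langle g_j(y),z_j-y\rangle\le t_j-\tfrac1{12}\qquad\text{for all }j\text{ and all }y\in Y_j.\tag{3.6}$$

Suppose that $Y_k=\emptyset$ for some $k$. Take any $z\in Z$ and $p=0$. Put $(t_k,s_k)=(-12mG,13mG)$, and $(t_j,s_j)=(3G_j,4G_j)$ for $j\ne k$. Then (3.6) holds. So does (3.4), because
$$\sum_j(t_j+\delta_js_j)\le3m\big(3G+\tfrac1{12}\big)-12mG+\tfrac{13}{48}mG<0 .$$

Now suppose that all $Y_j$ are nonempty, and put $\rho=50mG^2$. Apply Lemma 2.2 to
$$\Psi(\theta,v;z,p)=\Gamma(\theta,z)+\sum_j\Big(\langle p_j,v_j-\bar y_j\rangle-\frac{\eta_j}2\|p_j\|\Big).$$
We minimize over probability vectors $\theta_j$ and $v\in D$. We maximize over $z\in Z$ and $p_j\in I_j^\perp\cap\rho\mathbb B$.

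If the saddle value were at most $m/2$, then some $(\theta,v)$ would satisfy
$$\sup_{z\in Z}\Gamma(\theta,z)+\rho\sum_j\Big(\operatorname{dist}(v_j-\bar y_j,I_j)-\frac{\eta_j}2\Big)_+\le\frac m2 .$$
Since $\Gamma\ge-2mG$, each positive part would be at most $5mG/(2\rho)=1/(20G)\le\eta_j/2$. The pair $(\theta,v)$ would then be a certificate.

So the saddle value exceeds $m/2$. There are $3m$ oracles, and hence some $(z,p)$ satisfies
$$\inf_{v\in D}\langle p,v\rangle\ge\sum_j\Big(t_j^0+\frac{\eta_j}2\|p_j\|+\frac16\Big),\qquad t_j^0:=\max_{y\in Y_j}\{\langle p_j,y\rangle+\langle g_j(y),z_j-y\rangle\}.$$
Put $t_j=t_j^0+\frac1{12}$ and $s_j=2\|p_j\|+4G_j\le S$. Then (3.6) holds. Since $|t_j^0|\le\|p_j\|+2G_j$, we have $\|(p_j,t_j,G_j)\|\le s_j$. Also $\delta_js_j\le\frac{\eta_j}2\|p_j\|+\frac1{12}$. This proves (3.4).

In both cases $\xi_j=(z_j,p_j,t_j)\in K_j$. Let $j$ be small. The inequalities indexed by $Y_j$ in the definition of $K_j$ have gradients of norm at most $3G_j$. By (3.6), they hold on $\xi_j+\delta_j\mathbb B$. Moreover, $I_j=\{0\}$ and $O_j+\delta_j\mathbb B\subset O_j^+$. Hence $\mathcal E_j=\xi_j+\delta_j\mathbb B$ lies in $K_j\cap2S\mathbb B$, and
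$$\Phi_j=(\delta_j/(2S))^{1/2}\ge1/S .$$
For large $j$, we always have $\ell_j(\omega_j)\ge u(\omega_j)\ge\sqrt2$. Thus $\Phi_j\ge\sqrt2/(3\sqrt S)\ge1/S$.

This also shows that the algorithm is well defined. In the variables $(\xi_j,s_j,M_j)$, the configurations form a nonempty bounded closed convex set. The scores are continuous and concave, so a maximizer exists. Taking $v'=v$ in (3.4) shows that some $j$ satisfies (3.5).

**Step 3.** *If $j$ is visited with $\omega_j=\omega$ and later with $\omega_j=\omega'$, then $\Delta:=\|\hat\omega'-\hat\omega\|\ge\sigma_j$.*

We drop the index $j$ from $v,p,t,s$. Each of $\|v'-v\|$, $\|p'/s'-p/s\|$ and $|G_j/s'-G_j/s|$ is at most $\Delta$. The later point satisfies (3.5), together with all the constraints recorded at the earlier visit.

*The case $j=c_i$.* If $c_i(v)>\frac12$, then $v'\in O_j^+$ gives $\|v'-v\|\ge1/(4G_j)\ge\delta_j$. Otherwise $v\in Y_j$, and
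$$\delta_js'\le\langle p',v'\rangle-t'\le\langle p',v'-v\rangle\le s'\Delta .$$

*The case $j=F_i$.* Put
$$h=\frac{p-F_i(v)}s,\qquad y=P_{\mathbb B}\Big(v+\frac h2\Big),\qquad h'=\frac{p'-F_i(y)}{s'},\qquad a=\|y-v\| .$$
By $(a_4)$ and $s'\ge G_j$, we have $\|h'-h\|\le2\Delta+a$. The projection inequality gives
$$\langle h,v'-y\rangle\le2\langle y-v,v'-y\rangle\le2a\Delta-2a^2 .$$
Since $y\in Y_j$, it follows that
$$\delta_j\le\langle h',v'-y\rangle\le2a\Delta-2a^2+(2\Delta+a)(\Delta+a)=-a^2+5a\Delta+2\Delta^2\le9\Delta^2 .$$

*The case $j=A_i$.* Write $v=(x,w)$ and $p=(r,\lambda)$. Put $h=(r+T_i^*\lambda)/s$ and $k=w-T_ix$, and define $h',k'$ in the same way. Since $p'\perp I_j$, the vector $h'$ is orthogonal to $x$ and $h$. Since $v'\in O_j^+$, the vector $k'$ is orthogonal to $\lambda$ and $k$. Consequently,
$$\|h'\|\le\|h'-h\|\le2\Delta,\qquad\|k'\|\le\|k'-k\|\le2\Delta .$$
Also $t'\ge0$, because $0\in Y_j$. Therefore
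$$\delta_j\le\frac{\langle p',v'\rangle}{s'}=\langle h',x'\rangle+\Big\langle\frac{\lambda'}{s'},k'\Big\rangle=\langle h',x'-x\rangle+\Big\langle\frac{\lambda'}{s'}-\frac\lambda s,k'\Big\rangle\le4\Delta^2 .$$

In all three cases $\Delta\ge\sigma_j$.

**Step 4.** *The maximum of $\sum_jW_j\Phi_j$ does not increase from one iteration to the next.*

Let $\mathbf a$ be the maximizer chosen at one iteration, let $U$ be its value, and let $j$ be the oracle visited. Let $\mathbf a'$ be any configuration at the next iteration, and let $U'$ be its value under the updated weights and scores. Since the sets $K_l$ shrink, $\mathbf a'$ is also a configuration at the earlier iteration. The weights and score functions of the oracles $l\ne j$ are unchanged.

Suppose that $j$ is small. We claim that the visit removes $\xi_j$ from $K_j$. If $v_j$ is added to $Y_j$, the new constraint requires $\langle p_j,v_j\rangle\le t_j$, contrary to (3.5). Otherwise $j=c_i$ and $c_i(v_j)>\frac12$, so $v_j$ is removed from $O_j^+$. In either case $\xi_j\notin\mathcal E_j'$.

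Take the midpoint of $\mathbf a$ and $\mathbf a'$. Replace its $j$th ellipsoid by the one that Lemma 2.3 provides inside the earlier set $K_j\cap2S\mathbb B$. The result is a configuration at the earlier iteration. Since $70(2d_i+1)\le\nu_j$, its $j$th score is at least $\frac12\big(\Phi_j(\mathbf a)+e^{1/\nu_j}\Phi_j(\mathbf a')\big)$. The other scores are concave, so its value is at least $(U+U')/2$. Maximality gives $U'\le U$.

Suppose that $j$ is large, and let $\Phi_j^+$ and $W_j^+$ be its updated score and weight. Put $\mathbf a_\tau=(1-\tau)\mathbf a+\tau\mathbf a'$. As $\tau\downarrow0$,
$$\Phi_j(\mathbf a_\tau)=(1-\tau)\Phi_j(\mathbf a)+\tau\,\frac{2\ell_{\omega_j}(\omega_j')+\ell_j(\omega_j')}{9\sqrt S}+o(\tau),$$
where $\ell_j$ is the function before the update. We claim that
$$W_j\,\frac{2\ell_{\omega_j}(\omega_j')+\ell_j(\omega_j')}{9\sqrt S}\ge W_j^+\,\Phi_j^+(\mathbf a').$$
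At a first visit, this holds because $W_j^+=W_j$ and both affine functions dominate $u$ at $\omega_j'$. At a later visit, $\ell_j$ is the tangent from the preceding visit, and the claim follows from Step 3 and Lemma 2.4.

By concavity of the other scores, the earlier objective at $\mathbf a_\tau$ is at least $(1-\tau)U+\tau U'+o(\tau)$. Maximality again gives $U'\le U$.

**Step 5.** *Counting the visits.*

At the first iteration all scores are at most $1$. By Step 4, the maximum never exceeds $3m$. Consider an iteration in which $j$ receives its $N$th visit. At its start, $W_j\ge e^{(N-2)/\nu_j}$ and no certificate exists. Step 2 then gives $W_j/S\le3m$. Hence
$$N\le2+\nu_j\log(3mS)=2+\nu_j\log(312\,m^2G^2).$$
Every oracle is thus visited finitely often, and the algorithm stops with a certificate. By Step 1, its output is an $\varepsilon$-solution.

A visit costs at most four evaluations. Up to absolute constants, the numbers $\nu_{c_i}$, $\nu_{F_i}$ and $\nu_{A_i}$ equal $\min\{d_i,G_{c_i}^2\}$, $\min\{d_i,G_{F_i}\}$ and $G_{A_i}$. If $d_i\le G_{A_i}$, then $A_i$ is evaluated only $d_i$ times. Returning to the original units proves (i)–(iii). $\square$

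We now return to viscosity approximation. Let $F_i=I-f_i$, where the $f_i:H_i\to H_i$ are contractions with a common constant $\beta<1$. Then (1.3) has a unique solution $z^*\in\Omega$, namely the fixed point of $P_\Omega\circ(f_1,\dots,f_m)$. The problem of [18] is the case $m=2$, $A_1=A$, $A_2=-B$, $b=0$.

**Corollary 3.3.** *In this setting, assume $(a_1)$–$(a_4)$ with $\mu=1-\beta$, and suppose that $z^*\in\Omega_R$. Let $x^\varepsilon$ be the output of Algorithm 3.1.*

*(i) The points $x^\varepsilon$ converge strongly to $z^*$ as $\varepsilon\to0$.*

*(ii) Suppose in addition that, for some $\kappa>0$ and $\vartheta\in(0,1]$,*
$$\operatorname{dist}(x,\Omega)\le\kappa\max\Big\{c_1(x_1),\dots,c_m(x_m),\Big\|\sum_iA_ix_i-b\Big\|\Big\}^\vartheta\quad\text{on }\prod_iR_i\mathbb B .$$
*Then, as $\delta\to0$, a suitable choice of $\varepsilon$ gives $\|x^\varepsilon-z^*\|\le\delta$ with $O(\vartheta^{-1}d_i\log(1/\delta))$ evaluations of $c_i$, $A_i$ and $f_i$ for every finite-dimensional block $i$. This holds whatever the dimensions of the other blocks.*

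*Proof.* Taking $z=z^*$ in (3.1) gives
$$(1-\beta)\|x^\varepsilon-z^*\|^2\le m\varepsilon-\langle F(z^*),x^\varepsilon-z^*\rangle .\tag{3.7}$$
The points $x^\varepsilon$ are bounded. By (3.1) and weak lower semicontinuity, all their weak cluster points as $\varepsilon\to0$ lie in $\Omega$. By (1.3), the right side of (3.7) therefore has nonpositive upper limit. This proves (i).

For (ii), apply (1.3) with $z=P_\Omega x^\varepsilon$. Then (3.7) yields
$$(1-\beta)\|x^\varepsilon-z^*\|^2\le m\varepsilon+\kappa\|F(z^*)\|(m\varepsilon)^\vartheta .$$
Take $\varepsilon$ to be a sufficiently small constant multiple of $\delta^{2/\vartheta}$, and apply Theorem 3.2. $\square$

The next result shows that a constraint is almost as expensive when there is no coupling at all. Its proof is a resisting oracle argument of the kind introduced by Nemirovsky and Yudin [14], included for completeness.

**Proposition 3.4.** *Fix the spaces, the radii, the bounds $G_j$ and the tolerance $\varepsilon$. Suppose that a deterministic method returns an $\varepsilon$-solution of every problem satisfying $(a_1)$–$(a_4)$. Then, for each $i$ and each integer $1\le n\le d_i$, there is a problem on which it evaluates $c_i$ at least*
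$$n\Big\lceil\log_{20}\frac{G_{c_i}}{2\varepsilon\sqrt n}\Big\rceil$$
*times.*

*Proof.* Scale so that $R_i=G_{c_i}=1$, and let $b$ and all the other data be zero. Let $J$ be the ceiling in the statement; we may assume that $J\ge1$. Fix $n$ orthonormal coordinates in $H_i$, and let $|x|_\infty$ be the largest of their absolute values.

We build $c_i$ as a maximum of affine pieces, in stages $k=0,\dots,J-1$ of $n$ queries each. Put $z^0=0$ and $r_k=4^{-k}/\sqrt n$. At the start of stage $k$, add the $2n$ pieces of $5^{-k}(|x-z^k|_\infty-r_k)$.

At a query $y$ in this stage, choose a coordinate $l$ that maximizes $|y_l-z_l^k|$ among those not yet used in the stage. Choose $\tau_l=\pm1$ with $\tau_l(y_l-z_l^k)\ge0$, and add the piece
$$5^{-k}\big(\tau_l(x_l-z_l^k)+r_k/2\big).$$
Answer with the maximum at $y$ of the pieces present, and with the gradient of the earliest piece that attains it. At the end of the stage, put $z^{k+1}=z^k-\frac34r_k\tau$.

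The cubes with centers $z^k$ and half-sides $r_k$ are nested. Hence $\|z^J\|\le1$, and all pieces are nonpositive at $z^J$. The final function $c_i$ therefore satisfies $(a_1)$ and $(a_2)$.

The value returned at a query $y$ in stage $k$ is at least
$$5^{-k}\max\{r_k/2,\ |y-z^k|_\infty-r_k\}.\tag{3.8}$$
Later pieces of the same stage do not exceed the returned value at $y$, by the choice of $l$. Pieces of later stages are at most
$$5^{-k-1}|y-z^J|_\infty\le5^{-k-1}\big(|y-z^k|_\infty+r_k\big)$$
at $y$, and this is at most (3.8). So all the answers are correct for the final function.

By (3.8), $c_i\ge20^{-(J-1)}/(2\sqrt n)>\varepsilon$ at all $nJ$ queries. If the method stops after fewer than $nJ$ evaluations, treat its output as the next query and finish the construction with arbitrary queries. That output violates (3.1). $\square$

For $\varepsilon\le G_{c_i}/4$, the choice $n=\min\{d_i,\lfloor(G_{c_i}/4\varepsilon)^2\rfloor\}$ shows that Theorem 3.2(i) is optimal up to a constant multiple of $L$. For finite $d_i$ and $\varepsilon\le G_{c_i}/(4d_i)$, the choice $n=d_i$ gives the lower bound $\frac16d_i\log(G_{c_i}/\varepsilon)$. Thus, for a finite-dimensional block, Theorem 3.2(i) is optimal up to an absolute constant as $\varepsilon\to0$.

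**Remark 3.5.** Nemirovsky [13] proved that, for every deterministic method using $N$ products with $A$ and $A^*$, there is an equation $Ax=b$ in dimension $O(N)$, with $\|A\|\le1$ and a solution in $\mathbb B$, on which the method's residual is at least a constant multiple of $1/N$. So in high dimension the factor $G_{A_i}/\varepsilon$ in Theorem 3.2(ii) cannot be improved.

The same holds for the factor $G_{F_i}/\varepsilon$ in (iii), over the class $(a_4)$ with $\mu=0$. Indeed, for $F(x,y)=(A^*y,\ b/2-Ax)$ on the unit ball, the supremum in (3.1) is at least $\frac12\|b/2-Ax\|$. We do not claim that (iii) is optimal for contractions, or that the factor $L$ is necessary in infinite dimensions.

**Remark 3.6.** The method also applies to decomposable minimization, the setting of [2]. Let all $d_i$ be finite, and let $F_i$ be a subgradient selection of a convex function $\varphi_i$, bounded as in $(a_4)$. Declare every $F_i$ small. Steps 2, 4 and 5 then do not use Lipschitz continuity of $F_i$, and Step 1 applies with $h_i=\varphi_i-\varphi_i(z_i)$. The output satisfies the first two conditions in (3.1), together with
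$$\sum_i\varphi_i(x_i)\le\inf_{z\in\Omega_R}\sum_i\varphi_i(z_i)+m\varepsilon .$$
For each $i$, only $O(d_iL)$ subgradients of $\varphi_i$ are computed.

**Remark 3.7.** Lines 1 and 2 of Algorithm 3.1 use only recorded information, and they reduce to finite-dimensional convex programs. To see this, project each space onto the span of the vectors already known in it. Include $b$, and include a basis of each block that has a small oracle. This projection preserves certificates and configurations, and it does not decrease the scores.

The method therefore needs the same evaluations as the algorithm of [18], together with inner products and exact solutions of these programs. Its iterations are much more expensive than those of [18], and it stores all its records. Theorem 3.2 concerns evaluations and makes no claim about arithmetic cost or memory.
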